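\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\rP}{{\rm P}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\dd}{{\rm d}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bT}{{\bf T}}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$\medskip}
\begin{document}

\begin{center}
{\bf\Large A Note on the Range of the Substitution Principle\\[2pt] for Tail Probabilities of Linear Spectral Statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract.} By the substitution principle of Zheng and Bai (2013), a linear spectral statistic of the centralized sample covariance matrix of $n$ observations has the same limit law as that of the non-centralized matrix of $n-1$ observations. We determine how far this agreement extends into the tails when the dimension is proportional to $n$. The entries are real and i.i.d.\ with a smooth density $e^{-V}$, where $V''$ is bounded and is uniformly positive near infinity. The test function $f$ belongs to a class of smooth functions of at most linear growth, and the statistic is non-degenerate. If $m\ge3$ is the order of the first non-zero cumulant after the variance, the ratio of the two tail probabilities at $x$ tends to one for $x=o(n^{1-2/m})$. For identity population covariance we compute the limit of the ratio at $x\asymp n^{1-2/m}$. It differs from one whenever $tf'(t)$ has non-zero mean under the Mar\v cenko--Pastur law, so the exponent cannot be improved for any non-normal law of our class. For the $F$-matrix with analytic $f$ we obtain the range $o(n^{1/3})$, and the range $o(n^{1/2})$ in the absence of skewness. We also find the limiting ratios at multiples of $n^{1/3}$ and at small multiples of $n^{1/2}$, respectively.
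\end{quotation}

\section{Introduction}

Let $\bX=(X_{jk})$ and $\bY=(Y_{jk})$ be independent real matrices of sizes $p\times n$ and $p\times N$, each having i.i.d.\ entries with mean 0 and variance 1. Write $\bX_k$ for the columns of $\bX$ and $\bar\bX$ for their average. Given a non-negative definite matrix $\bT_p$, put
\[
\bS_x=\frac1{n-1}\sum_{k=1}^{n}\bT_p^{1/2}(\bX_k-\bar\bX)(\bX_k-\bar\bX)^\top\bT_p^{1/2},\qquad
\bB_x=\frac1{n-1}\sum_{k=1}^{n-1}\bT_p^{1/2}\bX_k\bX_k^\top\bT_p^{1/2}.
\]
These are the {\em centralized} and the {\em simplified} sample covariance matrices. Note that our $\bB_x$ uses only $n-1$ observations. Define $\bS_y$ and $\bB_y$ from $\bY$ in the same way. The corresponding $F$-matrices are ${\bf F}=\bS_x\bS_y^{-1}$ and ${\bf G}=\bB_x\bB_y^{-1}$, for which we take $\bT_p={\bf I}$.

Central limit theorems (CLT) for the linear spectral statistics (LSS) $\tr f(\bB_x)$ and $\tr f({\bf G})$ are due to Bai and Silverstein (2004) and Zheng (2012). Lytova and Pastur (2009) and Najim and Yao (2016) allowed non-analytic $f$ and general fourth moments for $\bB_x$. Pan (2014) computed the bias caused by subtracting the sample mean. Zheng and Bai (2013) showed that this bias amounts to the loss of one observation: $\tr f(\bS_x)$ and $\tr f({\bf F})$ obey the same CLT's as $\tr f(\bB_x)$ and $\tr f({\bf G})$. Zheng, Bai and Yao (2015) developed this into the {\em substitution principle}. The effect of centering has since been studied for other matrices, for example by Bodnar, Dette and Parolya (2016) and Bao, Hu, Xu and Zhang (2022).

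These results concern weak convergence, so they compare tail probabilities at bounded thresholds. For normal data much more is true, since $\bS_x$ and $\bB_x$ are equal in law. It is therefore natural to ask at which significance levels the principle stops being accurate for other populations. For a common centering constant $c_n$, consider
\begin{equation}\label{R}
R_n(x)=\frac{\rP(\tr f(\bS_x)-c_n>x)}{\rP(\tr f(\bB_x)-c_n>x)} .
\end{equation}
We know of no earlier result on this ratio for general $f$ and $x\to\infty$.

Let $m\ge3$ be the order of the first non-zero cumulant of $X_{11}$ after the variance. For a class of smooth light-tailed populations and smooth test functions, we prove that $R_n(x)\to1$ when $x=o(n^{1-2/m})$. For $\bT_p={\bf I}$ we also compute the limit of $R_n(x)$ at the boundary of this range, which shows that the exponent is optimal for every non-normal population of the class. Thus skewness can break the principle at $n^{1/3}$, and kurtosis at $n^{1/2}$. We prove corresponding results for the $F$-matrix at these two scales.

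Ranges governed by the first non-zero cumulant are classical in the normal approximation of independent sums; see Ibragimov and Linnik (1971). From that theory we take Cram\'er's exponential change of measure. We also use cumulant expansions (Barbour, 1986; Lytova and Pastur, 2009), a spectral gap criterion of Helffer (1998) and Ledoux (2001), and a density formula of Malliavin type (cf.\ Nourdin and Viens, 2009). The step particular to our problem is to join $\bB_x$ to $\bS_x$ by a plane rotation of the observations. After half a turn the rotation returns to the same covariance matrix, and this periodicity controls the one term for which a direct estimate is too weak.

Section 2 contains the two theorems and derives the one on the $F$-matrix. Section 3 proves the theorem on covariance matrices, using lemmas collected in Section 4.

\section{Main Results}

We call a law {\em admissible} if it has mean 0, variance 1 and a density $e^{-V}$ with
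\[
V\in C^\infty(\mathbb R),\qquad \sup|V''|<\infty,\qquad \liminf_{|t|\to\infty}V''(t)>0 .
\]
Its cumulants are denoted by $\kappa_r$. The standardized sum of any bounded variable and an independent normal one is admissible. Hence every $m\ge3$ occurs as the order of the first non-zero cumulant after $\kappa_2$.

Let $\cal F$ be the class of real functions $f$ on $[0,\infty)$ such that $\varphi(s)=f(s^2)$ is smooth and $\varphi''(s)=\int e^{\mathrm{i}\tau s}\omega(d\tau)$ for a complex measure $\omega$ with all absolute moments finite. It contains $t$, $\log(1+t)$, $(1+t)^{-1}$ and all smooth compactly supported functions.

Let $F_y$ be the Mar\v cenko--Pastur law and $y_{n-1}=p/(n-1)$. We recall the CLT for $\bT_p={\bf I}$ and $p/n\to y$ (Lytova and Pastur, 2009; Najim and Yao, 2016). The variable $\tr f(\bB_x)-p\int f\,dF_{y_{n-1}}$ has a normal limit with variance
\begin{equation}\label{sigma}
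\sigma^2=\sigma_0^2+\kappa_4\,y\,a^2,\qquad a=\int tf'(t)\,dF_y(t),
\end{equation}
where $\sigma_0^2$ is the limiting variance for normal entries.

\begin{thm}\label{t1}
Assume that

(a) the law of $X_{11}$ is admissible and not normal, and $m=\min\{r\ge3:\kappa_r\ne0\}$;

(b) $p/n\to y\in(0,\infty)$;

(c) $\bT_p$ is non-random and bounded in spectral norm;

(d) $f\in\cal F$, and $\tr f(\bB_x)-c_n$ is tight and has no degenerate limit point in law.

Then the following hold.

(i) $R_n(x)\to1$ for every sequence $0\le x=o(n^{1-2/m})$.

(ii) Suppose that $\bT_p={\bf I}$ and $c_n=p\int f\,dF_{y_{n-1}}$, so that (d) holds when $f\in\cal F$ and $\sigma^2>0$. If $x/p^{1-2/m}\to z\in(0,\infty)$ and $\zeta=ayz/\sigma^2$, then
\begin{equation}\label{limit}
\log R_n(x)\to
\begin{cases}
-\dfrac{(l-1)\,\kappa_m}{l!}\,\zeta^{l},& m=2l,\\[10pt]
-\dfrac{\kappa_m^2}{y\,(l!)^2}\,\zeta^{m},& m=2l+1 .
\end{cases}
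\end{equation}
\end{thm}

The proof is given in Section 3. Lower tails are covered by changing the sign of $f$.

\begin{rem}\rm
In the setting of (ii), let $a\ne0$ and $0\le x=O(n^{1-2/m})$. Then $R_n(x)\to1$ if and only if $x=o(n^{1-2/m})$. The simplest example is $f(t)=t$, where $a=1$ and $\sigma^2=y(2+\kappa_4)$. When $a=0$ the limit in (\ref{limit}) is zero, and we do not determine the exact range for such $f$.
\end{rem}

\begin{rem}\rm
For $m\ge4$ the principle can remain accurate where the normal approximation is not. For $f(t)=t$ and $\bT_p={\bf I}$, the simplified statistic is a normalized sum of $p(n-1)$ i.i.d.\ variables. If $\E(X_{11}^2-1)^3\ne0$, Cram\'er's theorem shows that the relative error of its normal approximation no longer vanishes at $x\asymp n^{1/3}$.
\end{rem}

For the $F$-matrix, let $F_{(y_1,y_2)}$ be the limiting spectral distribution, and mark the cumulants of the two populations by superscripts. Let $R_n^F(x)$ be the ratio (\ref{R}) formed from $\bf F$ and $\bf G$, with $c_n=p\int f\,dF_{(y_{n-1},y_{N-1})}$. The limiting variance in the CLT of Zheng (2012) can be written as
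\[
\sigma^2=\sigma_0^2+(\kappa_4^xy_1+\kappa_4^yy_2)a^2,\qquad a=\int tf'(t)\,dF_{(y_1,y_2)}(t),
\]
where $\sigma_0^2$ is again its value for normal entries.

\begin{thm}\label{t2}
Assume that
\begin{enumerate}
\item the laws of $X_{11}$ and $Y_{11}$ are admissible, $p/n\to y_1\in(0,\infty)$ and $p/N\to y_2\in(0,1)$;
\item $f$ is a real measurable function, analytic on an open set containing the support of $F_{(y_1,y_2)}$, and $\sigma^2>0$.
\end{enumerate}
Let $x\ge0$. If $x/p^{1/3}\to z\in[0,\infty)$, then
\[
\log R^F_n(x)\to-\big[(\kappa_3^xy_1)^2-(\kappa_3^yy_2)^2\big](az/\sigma^2)^3 .
\]
If $\kappa_3^x=\kappa_3^y=0$, there is $z_0>0$ such that, whenever $x/p^{1/2}\to z\in[0,z_0]$,
\[
\log R^F_n(x)\to-\tfrac12\big(\kappa_4^xy_1^2+\kappa_4^yy_2^2\big)(az/\sigma^2)^2 .
\]
\end{thm}

\proof Section 3 is written so as to cover two samples. We use it with $m=3$ for the first assertion and $m=4$ for the second.

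Step 1. We first make the statistics globally smooth. An admissible $V$ is a uniformly convex function plus a bounded one. The entries therefore satisfy a dimension-free logarithmic Sobolev inequality, and Lipschitz functions of them have Gaussian concentration (Ledoux, 2001). In particular, the four covariance matrices have norm less than some $C_0$ outside an event of probability $Ce^{-cn}$.

Fix $0<2\epsilon<(1-\sqrt{y_2})^2$. Take $g\in C_c^\infty(-1,2\epsilon)$ with $0\le g\le1$ and $g=1$ on $[0,\epsilon]$. By Bai and Yin (1993), $\lambda_{\min}(\bB_y)\to(1-\sqrt{y_2})^2$, so $\E e^{-\tr g(\bB_y)}\to1$. By (\ref{upper}) below, $\E e^{-\tr g(\bS_y)}\to1$ as well. Thus the spectral norms of $g(\bB_y)$ and $g(\bS_y)$ tend to 0 in probability. They are $Cn^{-1/2}$-Lipschitz in the entries. Hence the probability that $\bB_y$ or $\bS_y$ has an eigenvalue in $[0,\epsilon]$ is at most $Ce^{-cn}$.

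Choose $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$ with $\chi_1(t)=t$ on $[0,C_0]$ and $\chi_2(t)=t^{-1/2}$ on $[\epsilon,C_0]$. Outside the above events, $\bf F$ is similar to the uniformly bounded matrix $\chi_2(\bS_y)\chi_1(\bS_x)\chi_2(\bS_y)$, and likewise for $\bf G$. With probability tending to one, all eigenvalues of $\bf G$ lie in any given neighborhood of the support of $F_{(y_1,y_2)}$ (Bai and Silverstein, 1998, applied conditionally on $\bY$). Repeat the preceding argument for the two bounded matrices, with $g$ vanishing near this support. It shows that the same confinement holds for both $\bf F$ and $\bf G$ with probability at least $1-Ce^{-cn}$.

Take $\tilde f\in C_c^\infty(\mathbb R)$ equal to $f$ near the support. Outside an event of probability $Ce^{-cn}$ we then have
\begin{equation}\label{cut}
\tr f({\bf F})=\tr\tilde f\big(\chi_2(\bS_y)\chi_1(\bS_x)\chi_2(\bS_y)\big),
\end{equation}
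and the same identity for $\bf G$.

Step 2. By Lemma \ref{reg}, Section 3 applies to the right side of (\ref{cut}). Multiplying $\bX$ by $r$ multiplies $\bf F$ by $r^2$, while multiplying $\bY$ by $r$ divides it by $r^2$. So the constant in (\ref{adef}) is $a$ for the first sample and $-a$ for the second. We centralize the two samples in turn and add the two increments. For $z=0$ these tend to zero by (\ref{upper}). For $z>0$ they are given by (\ref{exact}), with $\lambda\sim x/\sigma^2$ by Lemma \ref{quad}. Lemma \ref{saddle} now gives the stated limits for the smoothed statistics. It also shows that their tail probabilities are at least a constant multiple of $e^{-Cx^2}$. The exceptional event of Step 1 is therefore negligible if $z_0$ is small. \eprf

\section{The Proof of Theorem \ref{t1}}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\dd^r$ for the $r$-th derivative. The constants $c,C>0$ do not depend on $n$. Put $\nu=n-1$ and
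\begin{equation}\label{L}
L(Z)=\tr f(\nu^{-1}\bT_p^{1/2}ZZ^\top\bT_p^{1/2})-c_n,\qquad Z\in\mathbb R^{p\times\nu}.
\end{equation}
We use two properties of $L$: it depends only on $ZZ^\top$, and it satisfies the bounds of Lemma \ref{reg}. For Theorem \ref{t2} we also allow a function $L$ of $Z=(Z_1,Z_2)$ that satisfies these bounds and depends only on $Z_1Z_1^\top$ and $Z_2Z_2^\top$. In Steps 1--3, $m\ge3$ is any integer such that the cumulants of orders $3,\dots,m-1$ vanish for all entries.

\medskip\noindent{\bf Step 1. The rotation.}
Write $\bX=(\bX_0,\eta)$, where $\eta$ is the last column. Let $u=\nu^{-1/2}(1,\dots,1)^\top\in\mathbb R^\nu$ and $\xi=\bX_0u$. For $t\in\mathbb R$ and $b\in\mathbb R^p$, define
\[
Z_1=\bX_0({\bf I}-uu^\top)+(\xi\cos t+\eta\sin t+b)u^\top .
\]
At $(t,b)=(0,0)$ this is $\bX_0$. At $(t_*,0)$, where $t_*=\arccos(-n^{-1/2})$, the updating formula for sums of squares gives
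\[
Z_1Z_1^\top=\bX_0({\bf I}-uu^\top)\bX_0^\top+\tfrac{\nu}{n}(\eta-\nu^{-1/2}\xi)(\eta-\nu^{-1/2}\xi)^\top
=\sum_{k=1}^n(\bX_k-\bar\bX)(\bX_k-\bar\bX)^\top .
\]

With one sample, let $Z=Z_1$ and $W=\bX$. With two, let $W=(\bX,\bY)$, form $Z_2$ from $\bY$ by the same rule with a fixed angle and no shift, and pad $u$ with zeros. In both cases $Z=WO+bu^\top$ with $O^\top O={\bf I}$. Denote the rows of $O$ by $w_k^\top$. For $e=(j,k)$, the operator $\partial_e=\partial/\partial W_{jk}$ differentiates in the direction $E_e={\bf e}_jw_k^\top$, where ${\bf e}_j$ is a coordinate vector. Let $\partial_j$ denote differentiation in the direction ${\bf e}_ju^\top$. Since $w_k={\bf e}_k+(\cos t-1)\nu^{-1/2}u$ for $k\le\nu$ and $w_n=u\sin t$,
\begin{equation}\label{dir}
\nu^{-1/2}\sum_{k\le\nu}\partial_{jk}=\cos t\;\partial_j,\qquad \partial_{jn}=\sin t\;\partial_j .
\end{equation}

Fix $\delta_0>0$, and let
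\[
\lambda\ge1,\qquad\theta=\lambda/n,\qquad\delta=n\theta^{m/2}\le\delta_0,\qquad H=\lambda'L(Z)\ \text{ with }|\lambda'|\le\lambda .
\]
In particular $\theta\to0$. Let $\Lambda(t,b)=\log\E e^H$, and let $Q$ be the probability measure with density $e^{H-\Lambda}$ with respect to $\rP$. The norms $\|\cdot\|_q$ refer to $Q$. Put $v=(\partial_jH)_{j\le p}$ and $\bar v=\E_Qv=\nabla_b\Lambda$. By Lemmas \ref{reg} and \ref{tilt}(i), for $h\in\mathbb R^p$,
\begin{equation}\label{hess}
h^\top(\nabla_b^2\Lambda)h=\E_Q\,\dd^2H[hu^\top,hu^\top]+\Var_Q(h^\top v),
\end{equation}
where the two terms are $O(\theta|h|^2)$ and $O(\theta^2|h|^2)$. The matrix $Z_1Z_1^\top$ is even in $\xi\cos t+\eta\sin t+b$, so
\begin{equation}\label{period}
\Lambda(t+\pi,b)=\Lambda(t,-b).
\end{equation}

We have $\partial_t\Lambda=\E_Q\langle v,\eta\cos t-\xi\sin t\rangle$. Apply Lemma \ref{stein} to each entry of $\bX$, and write $K=K_{m-1}$. The terms with one derivative cancel by (\ref{dir}). With $\Pi_e^{(r)}=e^{-H}\partial_e^re^H$, what remains is the exact formula
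\begin{equation}\label{flow}
\partial_t\Lambda=\cos t\,\sin^{m-1}t\;J-\sin t\sum_{i=0}^{m-1}\binom{m-1}{i}I_i,
\end{equation}
where
\[
J=\sum_j\E_Q\big[K(\eta_j)e^{-H}\partial_j^me^H\big],\qquad
I_i=\nu^{-1/2}\sum_{j}\sum_{k\le\nu}\E_Q\big[K(X_{jk})(\partial_{jk}^iv_j)\Pi_{jk}^{(m-1-i)}\big].
\]

\medskip\noindent{\bf Step 2. The upper bound.}
Let $\rho(t,b)=|\bar v|/\sqrt\theta$, and suppose for the moment that $\rho\le n^{1/m}$. The function $H$ is symmetric in the columns of $\bX_0$, so (\ref{dir}) gives
\begin{equation}\label{mean}
\E_Q\partial_{jk}H=\nu^{-1/2}\bar v_j\cos t\quad(k\le\nu),\qquad \E_Q\partial_{jn}H=\bar v_j\sin t .
\end{equation}
Lemma \ref{tilt}(iii) therefore applies to the indices with $k\le\nu$. Also $\|v_j-\bar v_j\|_q\le C\theta$ for fixed $q$, and $|\partial_j^iH|\le C\theta^{i/2}$ for $i\ge2$. Hence
\[
|J|\le C\sum_j(\theta^{m/2}+|\bar v_j|^m)\le C\delta(1+\rho^m/n)\le C\delta .
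\]
For $i\ge1$, (\ref{r2}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{Ii}
|I_i|\le Cn^{-1/2}\cdot\lambda n^{-i/2}\cdot n\theta^{(m-1-i)/2}=C\delta\lambda^{-(i-1)/2}.
\end{equation}
Finally, $I_0=\sqrt\nu\,\E_Q\langle v,A\rangle$ with $A_j=\nu^{-1}\sum_{k\le\nu}K(X_{jk})\Pi^{(m-1)}_{jk}$. Lemma \ref{tilt} gives $|\E_QA_j|\le C\theta^{(m-1)/2}$, $\Var_QA_j\le C\theta^{m-1}/n$ and $\Var_Qv_j\le C\theta^2$. Thus
\begin{equation}\label{I0}
I_0=\sqrt\nu\,\langle\bar v,\E_QA\rangle+O(\delta\sqrt\theta),\qquad |\sqrt\nu\,\langle\bar v,\E_QA\rangle|\le C\delta\rho .
\end{equation}
We have shown that $|\partial_t\Lambda|\le C_1\delta(1+\rho)$ at every $(t,b)$ with $\rho\le n^{1/m}$.

We now bound $\rho$ by means of (\ref{period}). Let $\rho_*=\max_t\rho(t,0)$ and $r_0=1+\pi C_1\delta_0$. For $|b|=r_0\theta^{-1/2}$, (\ref{hess}) gives $\rho(t,b)\le\rho_*+Cr_0$ for all $t$. Take a maximizing $t$, and take $b$ in the direction of $\bar v(t,0)$. If $\rho_*+Cr_0\le n^{1/m}$, then
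\[
2r_0\rho_*-Cr_0^2\le\Lambda(t,b)-\Lambda(t,-b)=\Lambda(t,b)-\Lambda(t+\pi,b)\le\pi C_1\delta_0(1+\rho_*+Cr_0).
\]
So either $\rho_*\le C$ or $\rho_*>n^{1/m}-Cr_0$. For fixed $\theta$, the number $\rho_*$ is continuous in $\lambda'$ and vanishes at $\lambda'=0$. This excludes the second alternative for large $n$. Consequently
\begin{equation}\label{rho}
|\bar v|=O(\sqrt\theta)\quad\text{uniformly in $t$ and in }|b|=O(\theta^{-1/2}),
\end{equation}
and integration in $t$ gives
\begin{equation}\label{upper}
|\Lambda(t_*,0)-\Lambda(0,0)|\le C\delta=C(\lambda/n^{1-2/m})^{m/2}.
\end{equation}

\medskip\noindent{\bf Step 3. The boundary of the range.}
Now let $\lambda'=\lambda\asymp n^{1-2/m}$, so that $\delta\asymp1$. Assume also that $L$ is invariant under left multiplication by orthogonal matrices, and that the limit
\begin{equation}\label{adef}
a=\lim\,(2p)^{-1}\E\langle Z_1,\nabla_{Z_1}L(Z)\rangle\qquad(Z\text{ standard normal})
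\end{equation}
exists. With two samples, assume the same for the second block. For (\ref{L}) with $\bT_p={\bf I}$, the inner product is $2\tr \bB_xf'(\bB_x)$, so (\ref{adef}) agrees with (\ref{sigma}).

Put $\alpha=a\lambda/\nu$ and $\bar K=\E K(X_{11})=\kappa_m/(m-1)!$. Let $\pi_r=(r-1)!!\,(2\alpha)^{r/2}$ for even $r$, and $\pi_r=0$ for odd $r$. The following estimates are uniform in $t$ and in $|b|=O(\theta^{-1/2})$.

For $k\le\nu$ we have $\|\partial_{jk}H\|_q=O(\theta)$ by (\ref{mean}), (\ref{rho}) and Lemma \ref{tilt}(i). The derivatives of order $i\ge3$ are $O(\lambda n^{-i/2})=o(\theta^{i/2})$. The second derivative is given by Lemma \ref{iso}, since $|w_k|\to1$. Hence
\begin{equation}\label{bell}
\|\Pi^{(r)}_{jk}-\pi_r\|_q=o(\theta^{r/2}),\qquad k\le\nu .
\end{equation}
The same holds for $e^{-H}\partial_j^re^H$ unless $|\bar v_j|>n^{-1/4}\sqrt\theta$. There are only $O(\sqrt n)$ such $j$, and they contribute $o(1)$ to $J$. By Lemma \ref{stein}, $\E_QK(W_e)-\bar K=\E_Q[K_m(W_e)\partial_eH]=O(\sqrt\theta)$. With (\ref{I0}), this gives
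\[
J=p\bar K\pi_m+o(1),\qquad I_0=\langle b_0,\bar v\rangle+o(1),\qquad b_0=\sqrt\nu\,\bar K\pi_{m-1}(1,\dots,1)^\top .
\]
Note that $|b_0|=O(\theta^{-1/2})$.

By (\ref{Ii}), $I_i=o(1)$ for $i\ge2$. The same Cauchy--Schwarz bound allows us to replace $\Pi_{jk}^{(m-2)}$ by $\pi_{m-2}$ in $I_1$. We may then replace $K(X_{jk})$ by $\bar K$, because Lemma \ref{stein} and (\ref{r2}) bound the error by
\[
\frac{C\theta^{(m-2)/2}}{\sqrt n}\sum_{j}\sum_{k\le\nu}\E_Q\big|\partial_{jk}^2v_j+\partial_{jk}v_j\,\partial_{jk}H\big|\le C\delta(n^{-1/2}+\theta).
\]
Now (\ref{dir}) and Lemma \ref{iso} give $(m-1)I_1=p\bar K\pi_m\cos t+o(1)$. Therefore (\ref{flow}) becomes
\begin{equation}\label{pde}
\partial_t\Lambda=p\bar K\pi_m\cos t\,(\sin^{m-1}t-\sin t)-\sin t\,\langle b_0,\nabla_b\Lambda\rangle+o(1).
\end{equation}

If $m$ is even, then $b_0=0$, and we integrate (\ref{pde}) from 0 to $t_*=\pi/2+o(1)$. If $m$ is odd, then $\pi_m=0$, and (\ref{pde}) says that $\Lambda(t,b-b_0\cos t)$ has $t$-derivative $o(1)$. Thus $\Lambda(t,0)=\Psi(b_0\cos t)+o(1)$, where $\Psi=\Lambda(\pi/2,\cdot)$. Since $\Lambda(0,0)=\Lambda(\pi,0)$, (\ref{hess}) and Lemma \ref{iso} yield
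\[
\Lambda(0,0)=\tfrac12\{\Psi(b_0)+\Psi(-b_0)\}+o(1)=\Psi(0)+\alpha|b_0|^2+o(1).
\]
Also $\Lambda(t_*,0)=\Psi(0)+o(1)$. In the two cases we obtain
\begin{equation}\label{exact}
\Lambda(t_*,0)-\Lambda(0,0)=o(1)-
\begin{cases}
(l-1)\,\kappa_m\,p\,\alpha^l/l!,&m=2l,\\
\kappa_m^2\,p\nu\,\alpha^m/(l!)^2,&m=2l+1 .
\end{cases}
\end{equation}

\medskip\noindent{\bf Step 4. Tail probabilities.}
By passing to subsequences, we may assume that $x$ is bounded or tends to infinity. Apply Lemma \ref{saddle}. Its function $D$, evaluated at $\lambda'$, is $\Lambda(t_*,0)-\Lambda(0,0)$, and its parameter $\lambda$ is $O(x)$. In case (i), (\ref{upper}) gives $D(\lambda+s)\to0$ for each fixed $s$, so $R_n(x)\to1$. In case (ii), Lemma \ref{quad} gives $\lambda\sim x/\sigma^2$, and hence $p^{2/m}\alpha\to\zeta$. By (\ref{exact}), $D(\lambda+s)$ tends to the right side of (\ref{limit}) for each fixed $s$. This proves the theorem. \eprf

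\section{Technical Lemmas}

We keep the notation of Section 3. Lemmas \ref{reg}--\ref{saddle} use none of its estimates. Lemma \ref{iso} uses Steps 1 and 2 only.

\begin{lem}\label{reg}
Let $L$ be (\ref{L}) with $f\in\cal F$, or the function of $(Z_1,Z_2)$ given by the right side of (\ref{cut}) with any $\tilde f\in C_c^\infty(\mathbb R)$. Then $|\nabla L(Z)|\le C|Z|/n$. For fixed $r\ge2$ and $i\ge1$, uniformly in $Z$,
\begin{gather}
|\dd^rL[E_1,\dots,E_r]|\le Cn^{-r/2}|E_1|\cdots|E_r|,\label{r1}\\
\textstyle\sum_{j,k}|\partial_{jk}^i\partial_jL|^2\le Cn^{-i},\label{r2}\\
\textstyle\sum_e|\partial_e^i\,\dd L[E]|^2\le Cn^{-i}|E|^2,\label{r3}\\
\textstyle\sum_e|\partial_e^i\,\dd^2L[E,E]|\le Cn^{-i/2}\quad\text{if $E$ has rank one and $|E|=1$},\label{r4}\\
\textstyle\sum_e|\partial_e^3L|\le C.\label{r5}
\end{gather}
\end{lem}

\proof Write $\hat E=\left(\begin{smallmatrix}0&E\\E^\top&0\end{smallmatrix}\right)$. We claim that, for $r\ge2$, $\dd^rL[E_1,\dots,E_r]$ is a sum over the orderings of $E_1,\dots,E_r$ of terms
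\begin{equation}\label{rep}
n^{-r/2}\int\tr(M_1\hat E_1\cdots M_r\hat E_r)\,d\mu(M_1,\dots,M_r).
\end{equation}
Here the $M_i$ are complex matrices of spectral norm at most one. The complex measure $\mu$ may depend on $Z$ but not on the $E_i$, and its total variation is at most $C$.

Indeed, for symmetric $M$, Duhamel's formula writes the $r$-th derivative of $e^{\mathrm i\tau M}$ as $(\mathrm i\tau)^r$ times an average of products in which the $r$ directions alternate with unitary matrices. For (\ref{L}), let $\tilde T={\rm diag}(\bT_p^{1/2},{\bf I})$ and $M=\nu^{-1/2}\tilde T\hat Z\tilde T$. Then $L-\frac12\tr\varphi(M)$ is constant, so
\[
\dd L[E]=\tfrac12\nu^{-1/2}\tr\{\varphi'(M)\tilde T\hat E\tilde T\},\qquad
\varphi'(s)=\int\frac{e^{\mathrm i\tau s}-1}{\mathrm i\tau}\,\omega(d\tau).
\]
Further differentiation gives (\ref{rep}). In (\ref{cut}), each inner factor is a corner of a $C_c^\infty$ function of a compression of $\hat Z$, divided by $\sqrt{n-1}$ or $\sqrt{N-1}$. These factors are bounded. Fourier inversion, applied to them and to $\tilde f$, together with the product and chain rules gives (\ref{rep}) again.

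The bound (\ref{r1}) is now immediate. Since $L$ is even, $\nabla L(0)=0$, and the gradient bound follows. For the other bounds, expand the traces in (\ref{rep}) along their rank-one directions. This gives products of bilinear forms, and the factors not specified below have modulus at most one. Recall that $\sum_j{\bf e}_j{\bf e}_j^\top={\bf I}$ and $\sum_kw_kw_k^\top={\bf I}$.

In (\ref{r2}), one factor pairs $u$ with ${\bf e}_j$ or $w_k$, and its squares sum over $(j,k)$ to at most $Cn$. In (\ref{r3}), one factor is $h_1^\top M\hat EM'h_2$ with $h_1,h_2\in\{{\bf e}_j,w_k\}$ and $M,M'$ among the $M_i$, and its squares sum to at most $Cn|E|^2$. In (\ref{r4}), two factors pair a singular vector of $E$ with ${\bf e}_j$ or $w_k$, and the moduli of their products sum to at most $Cn$. In (\ref{r5}), by parity, one factor pairs ${\bf e}_j$ with $w_k$, and its moduli sum to at most $Cn^{3/2}$. Integration over $\mu$ completes the proof. \eprf

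\begin{lem}\label{stein}
Let $X$ have an admissible law. There are bounded functions $K_1,K_2,\dots$, with $K_i$ Lipschitz for $i\ge2$, such that $\E K_i(X)=\kappa_{i+1}/i!$ and
\[
\E[XF(X)]=\E[K_1(X)F'(X)],\qquad \Cov(K_i(X),F(X))=\E[K_{i+1}(X)F'(X)] .
\]
Here $F$ is any smooth function which, with its derivatives, is $O(e^{\epsilon t^2})$ for a sufficiently small $\epsilon$. In particular, if $\kappa_r=0$ for $3\le r<m$, then
\[
\E[XF(X)]=\E F'(X)+\E[K_{m-1}(X)F^{(m-1)}(X)] .
\]
\end{lem}

\proof For $g$ with $\E g(X)=0$, put
\[
{\cal I}g(t)=e^{V(t)}\int_t^\infty ge^{-V}=-e^{V(t)}\int_{-\infty}^tge^{-V}.
\]
Then $\E[gF]=\E[({\cal I}g)F']$. For large $|t|$ we have $c\le V'(t)/t\le C$. Hence ${\cal I}g$ is bounded if $g$ grows at most linearly. If $g$ is bounded, then $|{\cal I}g|\le C/(1+|t|)$, and so $({\cal I}g)'=V'{\cal I}g-g$ is bounded. Take $K_1={\cal I}({\rm id})$ and $K_{i+1}={\cal I}(K_i-\E K_i)$. The means are identified by comparison with the identity $\E[XF]=\sum_{i\ge1}\kappa_{i+1}\E F^{(i)}/i!$ for polynomials $F$. \eprf

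\begin{lem}\label{tilt}
Let $1\le\lambda=o(n)$ and $|\lambda'|\le\lambda$. The following hold for large $n$, with gradients taken in $W$. In (i) and (ii), $C$ does not depend on $q$.

(i) $\|F-\E_QF\|_q\le Cq\,\|\,|\nabla F|\,\|_q$ for $q\ge2$.

(ii) Let $b=0$. Then $\|\,|W|\,\|_q\le Cn$ for $2\le q\le n$. If $|\nabla F|\le\ell\,(1+|W|/n)$, then $|\E_QF-\E F|\le C\lambda\ell$.

(iii) Suppose that $|\E_Q\partial_eH|\le C\sqrt\theta$ for all $e$ in a set $\cal A$. Then, for fixed $r$ and $q$,
\[
\|\Pi_e^{(r)}\|_q\le C\theta^{r/2}\quad(e\in{\cal A}),\qquad
\Var_Q\sum_{e\in\cal A}K(W_e)\Pi_e^{(r)}\le C\,\theta^r\,\#{\cal A}.
\]
\end{lem}

\proof (i) The Lebesgue density of $Q$ is proportional to $e^{-U}$, where $U=\sum_eV(W_e)-H$. (With two samples, $V$ and $K$ depend on the sample to which $e$ belongs.) We use the following criterion of Helffer (1998), in the form given by Ledoux (2001, Section 3). If all one-coordinate conditional laws have spectral gap at least $c_1$, and the Hessian of $U$ with its diagonal removed is everywhere at least $-c_2{\bf I}$, then the spectral gap is at least $c_1-c_2$.

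The Hessian of $H$ has spectral norm $O(\theta)$, so we may take $c_2=O(\theta)$. Each conditional potential is a uniformly convex function plus a uniformly bounded one. The Bakry--\'Emery and Holley--Stroock theorems therefore give $c_1\ge c$. This proves (i) for $q=2$. The general case is the standard consequence obtained by applying it to powers of $|F-\E_QF|$.

(ii) We have $\langle W,\nabla U\rangle\ge c|W|^2-Cn^2$, and the $Q$-mean of the left side is the number of entries of $W$. So $\E_Q|W|^2\le Cn^2$, and (i) gives the higher moments. For the second claim, $\frac{d}{d\lambda'}\E_QF=\Cov_Q(F,L)=O(\ell)$ by (i).

(iii) $\Pi_e^{(r)}$ is the complete Bell polynomial in $\partial_eH,\dots,\partial_e^rH$. By (i), $\|\partial_eH\|_q\le C\sqrt\theta$. For $i\ge2$, $|\partial_e^iH|\le C\lambda n^{-i/2}\le C\theta^{i/2}$. This gives the first bound. The gradient of the sum consists of the vector $(K'(W_e)\Pi_e^{(r)})_{e\in\cal A}$ and the vectors
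\[
\sum_{e\in\cal A}\gamma_e\nabla\partial_e^iH,\qquad \gamma_e=\binom riK(W_e)\Pi_e^{(r-i)},\qquad 1\le i\le r .
\]
The latter have norm at most $C\theta^{i/2}(\sum_e\gamma_e^2)^{1/2}$, by (\ref{r1}) for $i=1$ and by (\ref{r3}) for $i\ge2$. Now apply (i). \eprf

Let $L_B$ and $L_S$ be the values of $L$ at the simplified and at the centralized data. Put $\Lambda_B(\lambda)=\log\E e^{\lambda L_B}$, define $\Lambda_S$ likewise, and let $D=\Lambda_S-\Lambda_B$.

\begin{lem}\label{saddle}
Suppose that $L_B$ is tight and has no degenerate limit point. If $x\to\infty$ and $x=o(n)$, then $\Lambda_B'(\lambda)=x$ has a solution $\lambda\asymp x$. If $x\ge0$ is bounded, put $\lambda=0$. In either case, suppose that $D(\lambda+s)-D(\lambda)\to0$ for each fixed real $s$. Then
\[
\frac{\rP(L_S>x)}{\rP(L_B>x)}=e^{D(\lambda)}(1+o(1)),\qquad \liminf e^{Cx^2}\rP(L_B>x)>0,
\]
where $C$ does not depend on the sequence $x$.
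\end{lem}

\proof Consider either statistic as a function $L$ of $W$, and let $Q$ be tilted by it with any parameter $\lambda=o(n)$. Put $\Gamma=|\nabla L|^2$. By Lemmas \ref{reg} and \ref{tilt},
\[
\Var_QL\le C,\qquad \Var_Q\Gamma\le Cn^{-2},\qquad \E_Q\Gamma=\E\Gamma+o(1).
\]
For $L_B$ we have $\E\Gamma\ge c\Var L_B\ge c$. The simplified and centralized versions of $Z$ differ by $O(\sqrt n)$ in $L^2$. By (\ref{r1}), their values of $\sqrt\Gamma$ differ by $O(n^{-1/2})$ in $L^2$. So $\E_Q\Gamma\ge c$ in both cases.

Let $\Upsilon=\langle\nabla L,\nabla U\rangle-\sum_e\partial_e^2L$. Integration by parts gives
\begin{equation}\label{ibp}
\E_Q[F'(L)\Gamma]=\E_Q[F(L)\Upsilon],\qquad\E_Q\Upsilon=0 .
\end{equation}
By (\ref{r1}), by (\ref{r3}) with $i=2$, and by the boundedness of $V''$, we have $|\nabla\Upsilon|\le C(1+|W|/n)$. Hence $\|\Upsilon\|_q\le Cq$ for $2\le q\le n$. Taking $F$ linear in (\ref{ibp}) gives $\Var_QL\ge c$. Thus $c\le\Lambda_B''\le C$ for parameters $o(n)$. Tightness and the variance bound give $\Lambda_B'(0)=O(1)$. This proves the existence of $\lambda\asymp x$.

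Fix this $\lambda$ for both statistics. By (\ref{ibp}), the law of $L-x$ under the weighted measure $\Gamma\,dQ/\E_Q\Gamma$ has the density
\[
\psi_n(s)=\E_Q[\Upsilon;\,L-x>s]/\E_Q\Gamma .
\]
This law is within $C/n$ in total variation of the $Q$-law of $L-x$. H\"older's inequality gives $\psi_n\le C$ and
\begin{equation}\label{holder}
|\psi_n(s')-\psi_n(s)|\le Cq\Big(\int_s^{s'}\psi_n+\frac Cn\Big)^{1-1/q},\qquad s<s',\quad 2\le q\le n.
\end{equation}

Under its tilted law, $L_B-x$ has a moment generating function which is bounded at each fixed argument. Along a subsequence it therefore converges in law, together with its moment generating function. By the hypothesis on $D$, $L_S-x$ has the same limit under its own tilted law. By (\ref{holder}), both sequences $\psi_n$ converge locally uniformly to the continuous density $\psi$ of this limit. Moreover, $\psi$ satisfies (\ref{holder}) without the term $C/n$, for all $q\ge2$.

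We claim that $\psi>0$ everywhere. Suppose that $\psi(s_0)=0$, and let $g(s)=\int_{s_0}^{s_0+s}\psi$. Then $g'\le Cq\,g^{1-1/q}$, so $g(s)\le(Cs)^q$. Letting $q\to\infty$ shows that $\psi=0$ on $[s_0,s_0+1/C]$. The same argument works to the left, and iteration gives $\psi\equiv0$, which is impossible.

For bounded $x$ the lemma follows. For $x\to\infty$, each of the two statistics satisfies
\[
\rP(L>x)=\E e^{\lambda(L-x)}\;\E_Q[e^{-\lambda(L-x)};L>x]=\E e^{\lambda(L-x)}\;\frac{\psi(0)+o(1)}{\lambda},
\]
because $\lambda/n\to0$. Division gives the first assertion, and Jensen's inequality gives the second. \eprf

\begin{lem}\label{iso}
In the setting of Step 3, for fixed $q$,
\[
\|\dd^2H[E,E]-2\alpha\|_q=o(\theta).
\]
This holds uniformly in $t$, in $|b|=O(\theta^{-1/2})$, and in the rank-one matrices $E$ with $|E|=1$ supported in the block $Z_1$.
\end{lem}

\proof Let $\Phi=n\,\dd^2L[E,E]$. By (\ref{r1}), $|\nabla\Phi|\le Cn^{-1/2}$, so it suffices to find $\E_Q\Phi$ up to $o(1)$. The derivative of $\E_Q\Phi$ with respect to $b$ in a unit direction $h$ is
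\[
\E_Q\,\dd\Phi[hu^\top]+\Cov_Q(\Phi,h^\top v)=O(n^{-1/2}).
\]
Since $|b|n^{-1/2}=O(\lambda^{-1/2})$, we may take $b=0$.

Let $\Xi$ be an independent standard normal matrix, and put $W^s=W\cos s+\Xi\sin s$. Evaluate $H$, $\Phi$ and their derivatives at $W^s$, and let $Q_s$ be the law of $(W,\Xi)$ tilted by $e^H$. The proof of Lemma \ref{tilt} applies to the pair $(W,\Xi)$. The last identity of Lemma \ref{stein} holds for $W_e^s$, with $K(W_e)\cos^ms$ as its kernel. Hence Steps 1 and 2 apply under $Q_s$, uniformly in $s$ and for either sample. By (\ref{mean}) and (\ref{rho}), Lemma \ref{tilt}(iii) then applies to all indices $e$.

Lemma \ref{stein} and normal integration by parts give
\[
\frac{d}{ds}\E_{Q_s}\Phi=-\sin s\,\cos^{m-1}s\sum_{i=0}^m\binom mi\sum_e\E_{Q_s}\big[K(W_e)\Pi_e^{(m-i)}\partial_e^i(\Phi-\E_{Q_s}\Phi)\big].
\]
The term $i=0$ is a covariance, and it is $O(n^{-1/2}\cdot n\theta^{m/2})=o(1)$ by Lemma \ref{tilt}. For $i\ge1$, (\ref{r4}) gives $\sum_e|\partial_e^i\Phi|\le Cn^{1-i/2}$. The moment bound with $q=24$ gives $\E_{Q_s}\max_e|\Pi_e^{(m-i)}|\le Cn^{1/12}\theta^{(m-i)/2}$. These terms are therefore $O(n^{1/12}\delta\lambda^{-i/2})=o(1)$, because $\lambda\ge cn^{1/3}$. So $\E_{Q_s}\Phi$ is independent of $s$ up to $o(1)$.

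At $s=\pi/2$, the law of $Z$ is a standard normal law tilted by $e^H$. Both this law and $L$ are invariant under left orthogonal maps and under right orthogonal maps of $Z_1$. The mean Hessian in the block $Z_1$ is therefore a multiple of the identity. Taking its trace and integrating by parts, we find that the multiple is
\[
\frac1{p\nu}\,\E_{Q_{\pi/2}}\big[\langle Z_1,\nabla_{Z_1}L\rangle-\lambda|\nabla_{Z_1}L|^2\big]=\frac{2pa+o(n)+O(\lambda)}{p\nu},
\]
by Lemma \ref{tilt}(ii) and (\ref{adef}). Multiplication by $\lambda$ proves the lemma. For $b=0$, the proof gives the same conclusion under every $Q_s$. \eprf

\begin{lem}\label{quad}
In the setting of Step 3, suppose that for normal entries $L_B$ converges in law to a normal variable with variance $\sigma_0^2$. Let $\sigma^2$ be $\sigma_0^2$ plus the sum over the samples of $\kappa_4ya^2$. Then $\Lambda_B'(\lambda)=(\sigma^2+o(1))\lambda$.
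\end{lem}

\proof First consider a standard normal $Z$, and let $\Lambda_0(\lambda)=\log\E e^{\lambda L(Z)}$. By Lemma \ref{tilt}, $L(Z)$ has bounded fourth central moment. Hence $\E L(Z)=O(1)$ and $\Var L(Z)\to\sigma_0^2$. Let $\tilde Z$ be an independent copy of $Z$, and put
\[
\Theta(Z)=\int_0^1\big\langle\nabla L(Z),\E_{\tilde Z}\nabla L(rZ+\sqrt{1-r^2}\,\tilde Z)\big\rangle\,dr .
\]
The Gaussian covariance identity gives $\E\Theta=\Var L(Z)$ and $\Lambda_0'(\lambda')=\E L(Z)+\lambda'\E_Q\Theta$. Since $|\nabla\Theta|\le Cn^{-1}(1+|Z|/n)$, Lemma \ref{tilt}(ii) gives $\E_Q\Theta=\sigma_0^2+o(1)$ for $|\lambda'|\le\lambda$. So $\Lambda_0(\lambda)=\frac12\sigma_0^2\lambda^2+o(\lambda^2)$.

Next use the interpolation of Lemma \ref{iso} with $b=0$ and all angles $t$ equal to zero. The last column of each sample then plays no part. By Lemma \ref{stein},
\[
\Lambda_B(\lambda)-\Lambda_0(\lambda)=\int_0^{\pi/2}\sin s\sum_e\E_{Q_s}\Big[\frac{\kappa_3}2\cos^2s\;\Pi_e^{(3)}+\cos^3s\;K_3(W_e)\Pi_e^{(4)}\Big]ds .
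\]
We have $\Pi_e^{(3)}=\partial_e^3H+3\,\partial_eH\,\partial_e^2H+(\partial_eH)^3$. The first terms sum to $O(\lambda)$ by (\ref{r5}). By (\ref{mean}) and (\ref{rho}), $\E_{Q_s}\partial_eH=O(\sqrt{\theta/n})=o(\theta)$ and $\|\partial_eH\|_q=O(\theta)$. With Lemma \ref{iso}, the other two terms have mean $o(\theta^2)$. The part containing $\kappa_3$ is therefore $o(\lambda^2)$.

As in (\ref{bell}), $\E_{Q_s}[K_3(W_e)\Pi_e^{(4)}]=\frac{\kappa_4}6\cdot12\alpha^2+o(\theta^2)$. So each sample contributes $\frac12\kappa_4p\nu\alpha^2+o(\lambda^2)$, with its own values of $\kappa_4$, $\nu$ and $\alpha$. We conclude that $\Lambda_B(\lambda)=\frac12\sigma^2\lambda^2+o(\lambda^2)$ for every sequence $\lambda\asymp n^{1-2/m}$. Convexity of $\Lambda_B$ gives the assertion on its derivative. \eprf

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}\small
\item Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. {\it Ann. Probab.} 26, 316--345.
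\item Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. {\it Ann. Probab.} 32, 553--605.
\item Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. {\it Ann. Probab.} 21, 1275--1294.
\item Bao, Z., Hu, J., Xu, X. and Zhang, X. (2022). Spectral statistics of sample block correlation matrices. arXiv:2207.06107.
\item Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. {\it Probab. Theory Related Fields} 72, 289--303.
\item Bodnar, T., Dette, H. and Parolya, N. (2016). Spectral analysis of the Moore--Penrose inverse of a large dimensional sample covariance matrix. {\it J. Multivariate Anal.} 148, 160--172.
\item Helffer, B. (1998). Remarks on decay of correlations and Witten Laplacians, Brascamp--Lieb inequalities and semiclassical limit. {\it J. Funct. Anal.} 155, 571--586.
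\item Ibragimov, I. A. and Linnik, Yu. V. (1971). {\it Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\item Ledoux, M. (2001). Logarithmic Sobolev inequalities for unbounded spin systems revisited. {\it S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math. 1755, 167--194.
\item Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. {\it Ann. Probab.} 37, 1778--1840.
\item Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. {\it Ann. Appl. Probab.} 26, 1837--1887.
\item Nourdin, I. and Viens, F. G. (2009). Density formula and concentration inequalities with Malliavin calculus. {\it Electron. J. Probab.} 14, 2287--2309.
\item Pan, G. (2014). Comparison between two types of large sample covariance matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 655--677.
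\item Zheng, S. (2012). Central limit theorems for linear spectral statistics of large dimensional $F$-matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 444--476.
\item Zheng, S. and Bai, Z. D. (2013). A note on central limit theorems for linear spectral statistics of large dimensional $F$-matrix. arXiv:1305.0339.
\item Zheng, S., Bai, Z. D. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. {\it Ann. Statist.} 43, 546--591.
\end{description}

\end{document}
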